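# When is the Jaakkola–Jordan bound optimal for two-layer Bayesian networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the variational bound of Jaakkola and Jordan (1999) for noisy-OR networks with $N$ diseases, weights of size $O(1/N)$ and $K$ positive findings. For fixed $K$, its $O(1/N)$ error is known to be improvable by any power of $N$. We show that this changes when $K$ is of order $N^2$. If $K=o(N^2)$, the error in log-likelihood is asymptotically a log-determinant, which can be subtracted. If $K/N^2\to\infty$, no polynomial-time upper bound improves on its worst-case error by any constant factor, unless P = NP. That error is $(c_*+o(1))K/N$, and we give $c_*$ explicitly.

## 1 Introduction

Likelihoods in dense Bayesian networks must usually be approximated, and in general even approximation is NP-hard (Dagum & Luby, 1993). Networks with weak interactions are a setting in which algorithms nevertheless have provable error rates. It is natural to rank algorithms by these rates, and to ask when the ranking has a best element.

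Kearns and Saul (1998) obtained a rate of $O(\sqrt{\log N/N})$ for two-layer networks with weights $O(1/N)$. Ng and Jordan (2000) showed that the Jaakkola–Jordan (JJ) bound has rate $O(1/N)$, and constructed algorithms, MF($k$), with rates $O(1/N^2)$, $O(1/N^3)$ and so on. On this evidence JJ is only the first step of an infinite hierarchy. Their theorems, however, hold the number $K$ of findings fixed.

Here we ask whether JJ can still be beaten when $K$ grows. Let $\Delta$ be its error in log-likelihood. We prove the following.

- If $K=o(N^2)$, a determinant correction reduces the error per finding to $o(1/N)$. If $K=O(N^2)$, a similar correction removes a constant fraction of $\Delta$ on every network (Theorem 1).
- If $K/N\to\infty$, then $\Delta\le(c_*+o(1))K/N$ for an explicit constant $c_*$ that cannot be lowered (Theorem 2).
- If $K/N^2\to\infty$, it is NP-hard to distinguish $\Delta\le N$ from $\Delta\ge(c_*-\delta)K/N$ (Theorem 3). JJ is then an optimal polynomial-time upper bound, including its constant.

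The closest precedent for the optimality result is in concave coverage problems, where a convex relaxation attains the best possible approximation ratio (Feige, 1998; Barman, Fawzi, & Fermé, 2021). The hard instances there are sparse and the ratio comes from a Poisson limit, whereas weights of size $1/N$ force us to use dense instances. Jain, Koehler and Risteski (2019) found the order of the mean-field error in dense Ising models, with matching hardness. Hardness up to a constant factor is also known for discrepancy problems (Charikar, Newman, & Nikolov, 2011; Zhang, 2022).

Determinant corrections to maximum-entropy bounds were studied by Barvinok and Hartigan (2010), under conditions that require few constraints relative to the number of variables. Mikulincer and Sohn (2025) gave sharp Gaussian approximations for a repulsive interaction of rank one. Guo, Spielman and Zhang (2026) showed how to sample a related repulsive model of arbitrary rank. Our determinant estimate needs no assumption on rank, operator norm or priors.

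## 2 Background

### 2.1 Weakly coupled noisy-OR networks

For $m\in[0,1]^N$, let $\pi_m$ be the product distribution on $\{0,1\}^N$ with mean $m$. The disease vector $d$ has prior $\pi_p$, with $p\in(0,1)^N$. Given $d$, finding $i$ is positive with probability $1-e^{-z_i}$, where $z_i=z_i(d)=\theta_{i0}+\sum_j\theta_{ij}d_j$. We assume throughout that
$$0\le\theta_{ij}\le\tau/N,\qquad \theta_{i0}\ge b,$$
for fixed positive rationals $\tau$ and $b$. Implied constants depend only on $\tau$ and $b$ unless we say otherwise.

Negative findings only change the priors, and multiply the likelihood and its bound by a common factor. We allow any number of them, and let $K\ge1$ count the positive findings. With $\phi(z)=-\log(1-e^{-z})$, the likelihood is then
$$P(f)=\mathrm E_{\pi_p}\exp\Big(-\sum_{i=1}^K\phi(z_i)\Big).$$

We have $\phi''(z)=1/(2(\cosh z-1))$. On $[b,\infty)$ this function is decreasing, and its logarithm is Lipschitz with constant $\kappa=\coth(b/2)$. Hence the remainder $R(\mu,t)=\phi(\mu+t)-\phi(\mu)-\phi'(\mu)t$ satisfies
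$$e^{-\kappa|t|}\,\tfrac12\phi''(\mu)t^2\le R(\mu,t)\le e^{\kappa|t|}\,\tfrac12\phi''(\mu)t^2\qquad(\mu,\ \mu+t\ge b).\tag{1}$$
We will also use the Gibbs variational inequality: for any distributions $Q,\pi$ and any function $V$,
$$-\log \mathrm E_\pi e^{-V}\le \mathrm{KL}(Q\|\pi)+\mathrm E_QV.\tag{2}$$

### 2.2 The JJ algorithm

JJ replaces each $\phi(z_i)$ by a tangent line. The expectation then factorizes, and it bounds $P(f)$ from above. Let $P_{JJ}$ be the smallest such bound, and put $\Delta=\log(P_{JJ}/P(f))$. The following dual description is standard.

**Lemma 1** *We have*
$$\log P_{JJ}=\max_{m\in[0,1]^N}\Big\{-\mathrm{KL}(\pi_m\|\pi_p)-\sum_i\phi(z_i(m))\Big\}.\tag{3}$$
*If $q$ is the maximizer, $\mu_i=z_i(q)$ and $\epsilon_i=z_i(d)-\mu_i$, then*
$$\Delta=-\log \mathrm E_{\pi_q}\exp\Big(-\sum_iR(\mu_i,\epsilon_i)\Big).\tag{4}$$

**Proof.** The objective is strictly concave and has infinite inward slope at the boundary. So $q$ is interior, and $\operatorname{logit}q_j=\operatorname{logit}p_j-\sum_i\phi'(\mu_i)\theta_{ij}$. Hence, for a constant $U$,
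$$\pi_p(d)\exp\Big(-\sum_i[\phi(\mu_i)+\phi'(\mu_i)\epsilon_i]\Big)=e^U\pi_q(d).\tag{5}$$
Taking logarithms and averaging under $\pi_q$ shows that $U$ is the maximum in (3). Summing (5) over $d$ shows that $e^U$ is the bound given by the tangents at the $\mu_i$. Any other tangents give at least $e^U$, by (2) with $Q=\pi_q$. Finally, multiplying (5) by $\exp(-\sum_iR(\mu_i,\epsilon_i))$ before summing gives (4). $\square$

The program (3) is concave, so $q$ and $\log P_{JJ}$ can be computed in polynomial time with exponentially small error. We ignore this rounding error below.

### 2.3 The MF($k$) algorithms

Ng and Jordan (2000) expand $\prod_i(1-e^{-z_i})$ to order $k$ about the prior means of the $z_i$, and take expectations. For fixed $k$ this takes polynomial time, and for fixed $K$ the error is $O(N^{-\lfloor k/2\rfloor-1})$.

When $K$ is fixed, $P(f)$ is bounded away from zero, so errors in likelihood and in log-likelihood have the same order. When $K$ grows, $P(f)$ is typically exponentially small, and we measure errors in log-likelihood.

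## 3 An algorithm based on a determinant correction

We expand about the JJ solution $q$, and we expand the exponent in (4). Put $\theta_i=(\theta_{i1},\dots,\theta_{iN})^\top$ and
$$J=\sum_i\phi''(\mu_i)\theta_i\theta_i^\top,\qquad D=\operatorname{diag}(q_j(1-q_j)),\qquad \Lambda(x)=\tfrac12\log\det(I+xDJ).$$
If $R$ were quadratic and $d$ were Gaussian, (4) would equal $\Lambda(1)$. This suggests the estimate
$$P(f)\approx P_{JJ}\,\det(I+DJ)^{-1/2}.\tag{6}$$

### 3.1 Analysis

The expectation in (4) can be exponentially small and $J$ can have full rank, so a central limit theorem does not justify (6). We use the following dimension-free estimate instead.

**Lemma 2** *Let $a_1,\dots,a_N$ be vectors with $|a_j|^2\le\beta<1/2$. For $q\in(0,1)^N$, put $v_j=q_j(1-q_j)$ and*
$$G=-\log \mathrm E_{\pi_q}\exp\Big(-\tfrac12\Big|\sum_j(d_j-q_j)a_j\Big|^2\Big),\qquad \Psi(q)=\tfrac12\log\det\Big(I+\sum_jv_ja_ja_j^\top\Big).$$
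*Then $(1-2\beta)\Psi(q)\le G\le\Psi(q)/(1-2\beta)$.*

The upper bound uses sequential rounding with a regression step, in the spirit of Bondesson and Thorburn (2008) and the Gram–Schmidt walk (Bansal et al., 2019). The lower bound uses a Gaussian domination argument as in Fröhlich and Park (1978).

**Proof.** *Upper bound.* By (2), it suffices to construct a distribution $Q_q$ with mean $q$ whose cost
$$\mathrm{KL}(Q_q\|\pi_q)+\tfrac12\mathrm E_{Q_q}\Big|\sum_j(d_j-q_j)a_j\Big|^2$$
is at most $\Psi(q)/(1-2\beta)$. We use induction on $N$, the case $N=0$ being trivial.

Write $q=(q_1,r)$ and $d=(d_1,d')$. Let $A$ have columns $a_2,\dots,a_N$, and let $\tilde\Psi$ be the function $\Psi$ for these vectors. Put
$$V=\operatorname{diag}(v_2,\dots,v_N),\quad \Gamma=(I+AVA^\top)^{-1},\quad h=A^\top\Gamma a_1,\quad g=a_1^\top\Gamma a_1.$$
Since $0\prec\Gamma\preceq I$, we have $g\le\beta$ and $|h_j|\le\beta$. Also
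$$a_1-AVh=\Gamma a_1,\qquad |\Gamma a_1|^2+h^\top Vh=g.\tag{7}$$

Draw $d_1$ with mean $q_1$, and put $\xi=d_1-q_1$ and $r'=r-\xi Vh$. Since $|r_j'-r_j|\le\beta v_j$, the point $r'$ lies in the open cube. Draw $d'$ from $Q_{r'}$. This defines $Q_q$, which has mean $q$.

Because $Q_{r'}$ has mean $r'$ and $\log(\pi_{r'}/\pi_r)$ is affine,
$$\mathrm{KL}(Q_{r'}\|\pi_r)=\mathrm{KL}(Q_{r'}\|\pi_{r'})+\mathrm{KL}(\pi_{r'}\|\pi_r).$$
Between $r_j$ and $r_j'$ we have $x(1-x)\ge(1-\beta)v_j$. Taylor's theorem therefore bounds the last term by $\xi^2h^\top Vh/(2(1-\beta))$. Next, (7) gives
$$\sum_j(d_j-q_j)a_j=\xi\Gamma a_1+A(d'-r'),$$
and the second term has mean zero given $\xi$. Using (7) again and the induction hypothesis, the cost of $Q_q$ is at most
$$\frac{v_1g}{2(1-\beta)}+\frac{\mathrm E\,\tilde\Psi(r')}{1-2\beta}.$$

The function $\tilde\Psi$ is concave, since $x(1-x)$ is concave and $\log\det$ is concave and increasing. So $\mathrm E\,\tilde\Psi(r')\le\tilde\Psi(r)$. Finally,
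$$\Psi(q)-\tilde\Psi(r)=\tfrac12\log(1+v_1g)\ge\tfrac12(1-\beta/8)\,v_1g,$$
and $(1-\beta)(1-\beta/8)\ge1-2\beta$. This completes the induction.

*Lower bound.* Let $\zeta$ be a standard Gaussian vector and $t_j=a_j^\top\zeta$. Then $e^{-G}=\mathrm E_\zeta\prod_j\mathrm E_{d_j}e^{\mathrm i(d_j-q_j)t_j}$. The $j$th factor has squared modulus $1-2v_j(1-\cos t_j)$, so its modulus is at most $e^{-v_j(1-\cos t_j)}$. Define
$$Z_k=\mathrm E\prod_{j\le k}e^{-v_jt_j^2/2}\prod_{j>k}e^{-v_j(1-\cos t_j)}.$$
Thus $e^{-G}\le Z_0$ and $Z_N=e^{-\Psi(q)}$.

Let $\langle\cdot\rangle$ be expectation under the normalized integrand of $Z_{k-1}$. This is a centered Gaussian with covariance $\Gamma_k=(I+\sum_{j<k}v_ja_ja_j^\top)^{-1}$, reweighted by $\prod_{j\ge k}e^{v_j\cos t_j}$. Expanding the exponentials shows that the weight is a summable nonnegative combination of functions $\cos(u^\top\zeta)$. Put $g_k=a_k^\top\Gamma_ka_k$. Under the Gaussian with covariance $\Gamma_k$,
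$$\mathrm E[\cosh(st_k)\cos(u^\top\zeta)]=e^{s^2g_k/2}\cos(s\,a_k^\top\Gamma_ku)\,\mathrm E\cos(u^\top\zeta),$$
and the last expectation is positive. Hence $\langle\cosh(st_k)\rangle\le e^{s^2g_k/2}$. Taking $s^2=4/g_k$ gives
$$\langle t_k^4\rangle/24\le e^2g_k^2/16\le\beta g_k/2,$$
a bound that is trivial if $g_k=0$.

Since $t^2/2-(1-\cos t)\le t^4/24$, Jensen's inequality now gives
$$\log(Z_{k-1}/Z_k)\le\beta v_kg_k/2\le\beta\log(1+v_kg_k).$$
These logarithms telescope: $\sum_k\log(1+v_kg_k)=2\Psi(q)$. Thus $-G\le-\Psi(q)+2\beta\Psi(q)$. $\square$

**Theorem 1** *Let $\alpha=K/N^2$ and $\eta=\sqrt\alpha+\sqrt{\log N/N}$. There is a constant $C$ such that the following hold for every network.*

*(a) $\;C^{-1}\Lambda\big(\tfrac1{1+\alpha}\big)\le\Delta\le C(1+\alpha)\,\Lambda\big(\tfrac1{1+\alpha}\big)$.*

*(b) If $\eta\le1/C$, then $|\Delta-\Lambda(1)|\le C\eta\,\Lambda(1)+CN^{-3}$.*

**Proof.** Let $a_j\in\mathbb R^K$ have entries $\sqrt{\phi''(\mu_i)}\,\theta_{ij}$, so that $|a_j|^2\le\beta:=\tau^2\phi''(b)\alpha$. Put
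$$H=\tfrac12\sum_i\phi''(\mu_i)\epsilon_i^2=\tfrac12\Big|\sum_j(d_j-q_j)a_j\Big|^2,\qquad G(x)=-\log\mathrm E_{\pi_q}e^{-xH}.$$
Lemma 2, applied to the vectors $\sqrt x\,a_j$, compares $G(x)$ with $\Lambda(x)$. Both functions are concave, nondecreasing and zero at $0$. So multiplying the argument by $\lambda\ge1$ multiplies either function by a factor in $[1,\lambda]$.

(a) Since $|\epsilon_i|\le\tau$, equations (1) and (4) give $G(e^{-\kappa\tau})\le\Delta\le G(e^{\kappa\tau})$. Thus $\Delta$ is within a constant factor of $G(1)$. For $x_0=1/(4(1+\beta))$ we have $G(x_0)\le G(1)\le G(x_0)/x_0$, and $G(x_0)$ is within a factor of 2 of $\Lambda(x_0)$. The claim follows because $x_0$ is within a constant factor of $1/(1+\alpha)$.

(b) By Jensen's inequality, $\Delta$ and $G(2)$ are $O(\alpha N)$. By Hoeffding's inequality, the event $\max_i|\epsilon_i|>M\eta$ has probability at most $2K\exp(-2M^2\eta^2N/\tau^2)$. We have $\eta^2N\ge\alpha N+\log N$ and $K\le N^2$. So for a large constant $M$, this probability is at most $N^{-3}\min(e^{-\Delta},e^{-G(2)})$.

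Outside this event, (1) gives $H/\lambda\le\sum_iR(\mu_i,\epsilon_i)\le\lambda H$, where $\lambda=e^{\kappa M\eta}\le2$ if $C$ is large. All the integrands are at most 1, so
$$G(1/\lambda)-O(N^{-3})\le\Delta\le G(\lambda)+O(N^{-3}).$$
Both $G(\lambda)$ and $G(1/\lambda)$ are $(1+O(\eta))G(1)$. Lemma 2 gives $G(1)=(1+O(\alpha))\Lambda(1)$. $\square$

Since $\Lambda(1)\le\frac12\operatorname{tr}(DJ)=O(K/N)$, the estimate (6) has error $o(1/N)$ per finding whenever $K=o(N^2)$. By part (a), $P_{JJ}\exp\big(-C^{-1}\Lambda(\frac1{1+\alpha})\big)$ is always an upper bound on $P(f)$, and it removes a fraction $\Omega(1/(1+\alpha))$ of JJ's error.

### 3.2 The worst-case error of JJ

Define
$$c_*=\max_{0\le x\le1/2}\ \frac{\tau^2}{2}\,x^2(1-x)^2\,\phi''(b+\tau x^2).$$
In the extremal networks, each finding is attached at full weight to about a fraction $x$ of the diseases, and each $q_j$ is about $x$. Applying Jensen's inequality directly to (4) gives a larger constant, four times larger in the limit of small $\tau$. The reason is that nonnegative weights give the findings a common fluctuation, which the posterior suppresses at almost no cost in entropy.

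**Theorem 2** *For every network with $K\ge N$,*
$$\Delta\le\big(c_*+O(N^{-1/6})\big)\frac KN+O\Big(\log\frac{2K}N\Big).$$

**Proof.** Since $\Delta=O(K/N)$, we may assume that $N$ is large. Write $\theta_{ij}=\tau\sigma_{ij}/N$ with $\sigma_{ij}\in[0,1]$. Put $w_i=\phi''(\mu_i)$, $W=\sum_iw_i$ and $s_j=\sum_iw_i\sigma_{ij}/W$, and define
$$T_i=N^{-1/2}\sum_j\sigma_{ij}(d_j-q_j),\qquad S=N^{-1/2}\sum_js_j(d_j-q_j).$$
Thus $\epsilon_i=\tau T_i/\sqrt N$. We apply (2) to (4) with $Q\propto\pi_q\,e^{-LS^2/2}$ and $L=\min(K/N,N^{1/6})$.

*Moments under $Q$.* The third derivatives of $e^{-LS^2/2}$ and of $T^2e^{-LS^2/2}$ are $O(L^{3/2}(1+T^2))$. Following Lindeberg, replace the $N$ summands of $(S,T_i)$ one at a time by Gaussians with the same covariance. This changes the expectation of either function by $O(L^{3/2}N^{-1/2})$ in total.

In the Gaussian case the normalizer is $(1+L\operatorname{Var}S)^{-1/2}\ge(2L)^{-1/2}$. The reweighting then amounts to conditioning on $S+\zeta/\sqrt L=0$, for an independent standard normal $\zeta$. The conditional second moment of $T_i$ is its residual variance, which is at most $\operatorname{Var}(T_i-S)+1/L$. Since $L^2N^{-1/2}\le N^{-1/6}$, we conclude that
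$$Q/\pi_q=O(\sqrt L),\qquad \mathrm E_QT_i^2\le\operatorname{Var}_{\pi_q}(T_i-S)+1/L+O(N^{-1/6}).$$

The first bound gives $\mathrm{KL}(Q\|\pi_q)=O(\log2L)$ and $\mathrm E_Q|T_i|^3=O(\sqrt L)$. Using $R(\mu_i,\epsilon_i)\le\frac12w_i\epsilon_i^2+O(|\epsilon_i|^3)$, we obtain
$$\Delta\le\frac{\tau^2}{2N}\sum_iw_i\operatorname{Var}_{\pi_q}(T_i-S)+O\Big(KN^{-7/6}+\log\frac{2K}N\Big).\tag{8}$$

*The constant.* Since $\sigma_{ij}\in[0,1]$, we have $\sum_iw_i(\sigma_{ij}-s_j)^2\le Ws_j(1-s_j)$. Also $(1-q_j)(1-s_j)\le(1-\sqrt{q_js_j})^2$. So the sum in (8) is at most
$$\frac WN\sum_jq_j(1-q_j)s_j(1-s_j)\le\frac WN\sum_jg(q_js_j),\qquad g(u)=u(1-\sqrt u)^2.$$
On $[0,1]$ the function $g$ is largest at $1/4$, and it is concave on $[0,1/4]$. Hence $g(\min(u,1/4))$ is a concave majorant of $g$. Put $u=N^{-1}\sum_jq_js_j$ and $x=\sqrt{\min(u,1/4)}$. By Jensen's inequality, the sum in (8) is at most $Wx^2(1-x)^2$.

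Finally, $1/\phi''$ is convex and increasing, and $\sum_iw_i\mu_i/W\ge b+\tau u\ge b+\tau x^2$. Therefore
$$\frac KW=\sum_i\frac{w_i}W\cdot\frac1{\phi''(\mu_i)}\ge\frac1{\phi''(b+\tau x^2)}.$$
The first term of (8) is thus at most $c_*K/N$. $\square$

## 4 Hardness results

We construct networks in which the diseases come in blocks. The findings force the vector $m$ of block averages to satisfy a linear system, and they penalize the variance $m_v(1-m_v)$ within each block $v$. JJ treats the diseases as fractional and never pays this penalty. The true likelihood avoids it only if the system has an approximate solution that is close to binary.

### 4.1 A hard linear system

A *label cover* instance is a bipartite graph $(\mathcal U,\mathcal V,\mathcal E)$ with a map $\psi_e:[k]\to[k]$ on each edge. A labeling of the vertices satisfies $e=(u,v)$ if $\psi_e$ maps the label of $u$ to the label of $v$. We use the following result of Moshkovitz and Raz (2010, Theorem 11), in the form stated by Rubinstein (2016, Theorem 2.2).

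> For every $\gamma>0$, a 3-CNF formula of size $\nu$ can be converted in polynomial time into a biregular label cover instance with $\nu^{1+o(1)}$ vertices, whose degrees and alphabet size are bounded in terms of $\gamma$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a fraction $\gamma$ of the edges.

The next lemma combines the quadratic programming view of such games (Feige & Lovász, 1992) with a product gadget like that of Feige (1998). We write $\bar m$ for the average entry of $m$.

**Lemma 3** *Fix a rational $x\in(0,1)$ and $\gamma>0$. There is a constant $C_0$ for which the following holds. From a formula of size $\nu$ one can compute, in polynomial time, a rational $\bar x$ with $|\bar x-x|\le\gamma$ and a $\{0,\pm1\}$ matrix $B$. The matrix has $n=\nu^{1+o(1)}$ columns, $O(n)$ rows, and at most $C_0$ nonzero entries in each row and column. Moreover:*

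*(a) Some $m\in[0,1]^n$ has $Bm=0$ and $\bar m=\bar x$. If the formula is satisfiable, $m$ can be taken binary.*

*(b) If the formula is unsatisfiable, every $m\in[0,1]^n$ satisfies $|m|^2/n\le x^2+3\gamma+C_0|Bm|^2/n$.*

**Proof.** Take the label cover instance above, and an integer $h$ with $xh$ integral. The coordinates of $m$ are variables $\rho_w(a)$, for each vertex $w$ and label $a$, and variables $m_{u,y}$, for $u\in\mathcal U$ and $y\in[h]^k$. Choose the constant $h$ so large that the $\rho$ variables form at most a fraction $\gamma$ of the total. The rows of $B$ express the equations
$$m_{u,y}=\sum_{a:\,y_a\le xh}\rho_u(a),\qquad\qquad \rho_v(a')=\sum_{a:\,\psi_e(a)=a'}\rho_u(a)\quad(e=(u,v)).$$
Put $\bar x=(|\mathcal U|+|\mathcal V|+x|\mathcal U|h^k)/n$, which is within $\gamma$ of $x$. The indicators of a satisfying labeling give a binary solution with average $\bar x$.

For (b), put $r=|Bm|/\sqrt n$. We write $\approx$, $\lesssim$, $\gtrsim$ for relations that hold up to an additive error bounded by a constant times the total absolute residual of the rows belonging to $u$ and its edges. By regularity and Cauchy–Schwarz, such errors average to $O(r)$.

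Let $t_w=\sum_a\rho_w(a)$. The row with $y=(1,\dots,1)$ gives $t_u\lesssim1$, and the edge rows give $t_v\approx t_u$. Label the vertices independently, giving $w$ the label $a$ with probability at least $\rho_w(a)/\max(1,t_w)$. Then
$$\Pr[e\text{ is satisfied}]\gtrsim\sum_a\rho_u(a)\rho_v(\psi_e(a))\gtrsim\sum_a\rho_u(a)^2,$$
where the last step uses the edge rows and $\rho\ge0$. So the average over $u$ of $\sum_a\rho_u(a)^2$ is at most $\gamma+O(r)$. Averaging over $y$ gives
$$h^{-k}\sum_ym_{u,y}^2\approx x^2t_u^2+x(1-x)\sum_a\rho_u(a)^2.$$
Including the $\rho$ variables, we obtain $|m|^2/n\le x^2+2\gamma+O(r)$. The last term is at most $\gamma+C_0r^2$ for large $C_0$, which proves (b).

It remains to ensure (a) for unsatisfiable formulas. We test it by linear programming. If it fails, the formula is unsatisfiable, and we substitute $\nu$ disjoint copies of a fixed instance. This instance has two vertices joined by $k\ge1/\gamma$ parallel edges, which carry the $k$ cyclic shifts. Every labeling satisfies a fraction $1/k$ of the edges, so the proof of (b) applies. The choice $\rho\equiv1/k$ gives (a). $\square$

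### 4.2 Hard networks

**Theorem 3** *Fix $\delta>0$ and a polynomial-time computable function $K(N)$ with $N^2\le K\le N^{O(1)}$. There is a deterministic polynomial-time map from 3-CNF formulas of size $\nu$ to networks with $N=\nu^{1+o(1)}$ diseases and $K$ positive findings, such that*
$$\Delta\le N\ \text{ if the formula is satisfiable},\qquad \Delta\ge(c_*-\delta)K/N\ \text{ if it is not}.$$

**Proof.** Choose a rational $x$ close to a maximizer in the definition of $c_*$, then a small rational $\gamma$, and apply Lemma 3. Choose an odd prime $\ell\ge2C_0^3/\gamma^2$, and a set $\mathcal S\subset\mathbb F_\ell$ whose density $s$ is within $\gamma$ of $x$. Implied constants may now depend on these choices. By padding, we may assume that $n$ is large.

*Construction.* There are $N=n\ell$ diseases $d_{v,r}$, indexed by columns $v$ of $B$ and by $r\in\mathbb F_\ell$.

Identify the rows and columns of $B$ with distinct elements of a field $\mathbb F$ of characteristic $\ell$ and size $O(N)$. Let $\operatorname{Tr}:\mathbb F\to\mathbb F_\ell$ be the trace. Choose an $\mathbb F_\ell$-subspace $\mathcal A\subseteq\mathbb F$ with $|\mathcal A|\to\infty$ and $|\mathcal A|=o(K/N)$. For each $(\lambda,a,a',a'')\in\mathbb F_\ell^*\times\mathcal A\times\mathbb F\times\mathbb F_\ell$, put
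$$\omega_y=\operatorname{Tr}(ay^2+a'y)+a''\qquad(y\in\mathbb F).$$
These are the quadratic phases of Wootters and Fields (1989). Each tuple defines a positive finding with leak $b$ and weights $\tau\sigma_{v,r}/N$, where
$$\sigma_{v,r}=\gamma+(1-2\gamma)\,\mathbf 1[\lambda r+\omega_v\in\mathcal S]+\frac\gamma{C_0}\sum_cB_{cv}\,\chi(\omega_c)\ \in[0,1]$$
and $\chi$ is the Legendre symbol.

There are $O(N|\mathcal A|)=o(K)$ tuples. Repeat them equally often to obtain $K'=(1-o(1))K$ findings. Make up the remainder with findings of zero weight, which do not affect $\Delta$ and which we ignore.

Below, $\mathrm E$ denotes the average over tuples. Each $\sigma_{v,r}$ has average $\bar s=\gamma+(1-2\gamma)s$. For $d\in[0,1]^N$ with block averages $m_v=\ell^{-1}\sum_rd_{v,r}$, the input to a finding is
$$z=b+\tau\bar s\,\bar m+\frac\tau NY,\qquad Y=\sum_vY_v+\sum_cY_c,\tag{9}$$
where
$$Y_v=(1-2\gamma)\sum_r\mathbf 1[\lambda r+\omega_v\in\mathcal S]\,(d_{v,r}-m_v),\qquad Y_c=\frac{\gamma\ell}{C_0}\,\chi(\omega_c)\,(Bm)_c.$$

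*Second moment.* The $\omega_y$ are uniform and pairwise independent. Given $\lambda$, each $Y_y$ is a bounded function of $\omega_y$ with mean zero. Hence $\mathrm EY=0$ and $\mathrm EY^2=\sum_y\mathrm EY_y^2=O(N)$.

For $r\ne r'$, the pair $(\lambda r+\omega_v,\lambda r'+\omega_v)$ is uniform over pairs of distinct elements. The corresponding indicators therefore have covariance $-s(1-s)/(\ell-1)$. For binary $d$ this gives
$$\mathrm EY_v^2\ge(1-2\gamma)^2s(1-s)\,\ell\,m_v(1-m_v).$$
The choice of $\ell$ gives $\mathrm EY_c^2\ge C_0\ell\,(Bm)_c^2$. If the formula is unsatisfiable, Lemma 3(b) now yields, for every binary $d$,
$$\mathrm EY^2/N\ge(1-2\gamma)^2s(1-s)\,(\bar m-x^2-3\gamma).\tag{10}$$

*Higher moments.* Fix $\lambda$ and expand each $Y_y$ in the nontrivial additive characters of $\omega_y$. Consider a product of four characters, with nonzero frequencies $k_1,\dots,k_4$ at points $y_1,\dots,y_4$. It has nonzero mean only if
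$$\sum_tk_t=0,\qquad\sum_tk_ty_t=0,\qquad\sum_tk_ty_t^2\in\mathcal A^\perp,$$
where $\mathcal A^\perp$ is taken with respect to the trace form.

Put $u_t=y_t-y_4$. The last two conditions become $\sum_{t\le3}k_tu_t=0$ and $\sum_{t\le3}k_tu_t^2\in\mathcal A^\perp$. A nondegenerate ternary quadratic form in odd characteristic does not vanish identically on a plane. So it takes each value there at most $2|\mathbb F|$ times. Allowing for the choice of $y_4$, there are $O(|\mathbb F|^2|\mathcal A^\perp|)$ contributing products. Thus $\mathrm EY^4=O(N^3/|\mathcal A|)$, and uniformly in $d$,
$$\mathrm E|Y|^3\le(\mathrm EY^2\;\mathrm EY^4)^{1/2}=o(N^2).$$

*The penalty.* Put $\mu=b+\tau\bar s\bar x$ and $t_0=\tau\bar s(\bar m-\bar x)$. Expanding about $\mu+t_0$ gives
$$\mathrm ER(\mu,z-\mu)=R(\mu,t_0)+\frac{\tau^2}{2N^2}\,\phi''(\mu+t_0)\,\mathrm EY^2+o(1/N).$$
Suppose that the formula is unsatisfiable and $d$ is binary. If $|\bar m-\bar x|>N^{-1/4}$, the first term is $\Omega(N^{-1/2})$ by (1). Otherwise (10) bounds the second term below by
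$$\frac{\tau^2}{2N}\Big[\phi''(b+\tau\bar s\bar x)\,(1-2\gamma)^2s(1-s)\,(\bar x-x^2-3\gamma)-o(1)\Big].$$
As $\gamma\to0$, the numbers $s$, $\bar s$ and $\bar x$ all tend to $x$. For suitable $x$ and $\gamma$, and large $N$, every binary $d$ therefore satisfies
$$\sum_iR(\mu,z_i(d)-\mu)\ge(c_*-\delta/2)\,K/N.\tag{11}$$

*Priors.* First give every disease the prior $p$ with
$$\operatorname{logit}p=\operatorname{logit}\bar x+K'\phi'(\mu)\tau\bar s/N.$$
Let $\pi_{\bar x}$ be the product distribution with all means $\bar x$. Then (5) holds for some constant $U$, with $\mu$ in place of every $\mu_i$ and $\pi_{\bar x}$ in place of $\pi_q$. Consequently $P_{JJ}\le e^U$ and
$$P(f)=e^U\,\mathrm E_{\pi_{\bar x}}\exp\Big(-\sum_iR(\mu,z_i-\mu)\Big).\tag{12}$$
Moreover, at $d\in[0,1]^N$ the objective in (3) equals
$$U-\mathrm{KL}(\pi_d\|\pi_{\bar x})-\sum_iR(\mu,z_i(d)-\mu).$$

*The two cases.* Take $m$ from Lemma 3(a) and put $d^*_{v,r}=m_v$. By (9), $z_i(d^*)=\mu$ for every $i$.

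If the formula is satisfiable, $d^*$ is binary with average $\bar x$, so $\pi_{\bar x}(d^*)\ge2^{-N}$. Then (12) gives $\Delta\le N\log2$.

If it is unsatisfiable, (11) and (12) give $\log P(f)\le U-(c_*-\delta/2)K/N$. On the other hand, $\log P_{JJ}\ge U-\mathrm{KL}(\pi_{d^*}\|\pi_{\bar x})$. Bounding each coordinate's divergence by its $\chi^2$ divergence and using Lemma 3(b),
$$\mathrm{KL}(\pi_{d^*}\|\pi_{\bar x})\le N\,\frac{|m|^2/n-\bar x^2}{\bar x(1-\bar x)}\le\frac{5\gamma N}{\bar x(1-\bar x)}.$$
Since $K\ge N^2$, this is at most $\delta K/(4N)$ for small $\gamma$. Hence $\Delta\ge(c_*-3\delta/4)K/N$.

*Rational input.* Finally, use the prior $\bar x$ in place of $p$, and add negative findings with all weights $\tau/N$. Take their number to be an integer within 1 of $K'|\phi'(\mu)|\bar s$. After they are absorbed, each prior log-odds is within $\tau/N$ of $\operatorname{logit}p$. This changes $\Delta$ by at most $2\tau$, so the stated bounds hold for large $N$. $\square$

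The same construction shows, with no complexity assumption, that $c_*$ cannot be lowered in Theorem 2 whenever $K/N\to\infty$. Let $B$ be the signed incidence matrix of a bounded-degree expander, and let $\bar x=x$. Then $|m|^2/n\le\bar m^2+C_0|Bm|^2/n$, which gives (10) in the only range where it was used, $|\bar m-\bar x|\le N^{-1/4}$. We can take $d^*$ constant, so the divergence term vanishes and the condition $K\ge N^2$ is not needed.

**Corollary** *Let $K$ be as in Theorem 3, with $K/N^2\to\infty$. The interval*
$$\big[\,\log P_{JJ}-(c_*+o(1))K/N,\ \ \log P_{JJ}\,\big]$$
*always contains $\log P(f)$. For any $\delta>0$, no polynomial-time algorithm always returns an interval of length $(c_*-\delta)K/N$ containing $\log P(f)$, unless P = NP. Under the exponential time hypothesis, no algorithm running in time $2^{N^{1-\delta}}$ does so.*

**Proof.** The first claim is Theorem 2. Since $\log P_{JJ}$ is computable in polynomial time, the shorter interval would separate the two cases of Theorem 3, applied with $\delta/2$. The last claim follows because $N=\nu^{1+o(1)}$. $\square$

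Thus, in this regime and unless P = NP, JJ has the smallest worst-case error of any polynomial-time upper bound, up to a factor $1+o(1)$. Among point estimates, including every MF($k$), the optimal error is $c_*K/(2N)$, and it is attained by subtracting $c_*K/(2N)$ from $\log P_{JJ}$. Theorem 3 also shows that the factor $O(1+\alpha)$ in Theorem 1(a) has the best order possible in polynomial time.

## 5 Conclusions and extension to sigmoid networks

Under weak interactions, almost all of JJ's error can be removed when $K=o(N^2)$, and a constant fraction of it when $K=O(N^2)$. When $K/N^2\to\infty$, no constant fraction can be removed in the worst case unless P = NP. We have not determined the best polynomial-time error when $K/N^2$ is a fixed constant. Our results also make no prediction for the QMR-DT network itself, whose weights are not small.

The results extend to sigmoid networks with $|\theta_{ij}|\le\tau/N$ and arbitrary biases, with $c_*=\tau^2/32$. Here $\phi(z)=\log(1+e^{-z})$. A negative finding is a positive finding with its signs reversed, so $K$ counts all findings. Since $\phi''\le1/4$ and $\log\phi''$ is 1-Lipschitz, the proofs of Lemma 1 and Theorem 1 carry over. Jensen's inequality in (4) already gives $\Delta\le\tau^2K/(32N)$.

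For the matching hardness, take $x=1/2$, weights $\tau(2\sigma_{v,r}-1)/N$ and bias $-\tau(2\bar s-1)\bar x$. Equation (9) becomes
$$z=\tau(2\bar s-1)(\bar m-\bar x)+2\tau Y/N,$$
where $\bar s\ne1/2$ because $\ell$ is odd. The proof of Theorem 3 then applies with $\mu=0$, with $2\bar s-1$ in place of $\bar s$, and with the prior $p$ rounded to a rational. The resulting constant is $\frac12(2\tau)^2\phi''(0)\cdot\frac1{16}=\tau^2/32$.

### References

[1] Bansal, N., Dadush, D., Garg, S., & Lovett, S. (2019). The Gram–Schmidt walk: A cure for the Banaszczyk blues. *Theory of Computing, 15*.

[2] Barman, S., Fawzi, O., & Fermé, P. (2021). Tight approximation guarantees for concave coverage problems. In *Proceedings of STACS*. arXiv:2010.00970.

[3] Barvinok, A., & Hartigan, J. A. (2010). Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Advances in Applied Mathematics, 45*.

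[4] Bondesson, L., & Thorburn, D. (2008). A list sequential sampling method suitable for real-time sampling. *Scandinavian Journal of Statistics, 35*.

[5] Charikar, M., Newman, A., & Nikolov, A. (2011). Tight hardness results for minimizing discrepancy. In *Proceedings of SODA*.

[6] Dagum, P., & Luby, M. (1993). Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence, 60*.

[7] Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM, 45*.

[8] Feige, U., & Lovász, L. (1992). Two-prover one-round proof systems: Their power and their problems. In *Proceedings of STOC*.

[9] Fröhlich, J., & Park, Y. M. (1978). Correlation inequalities and the thermodynamic limit for classical and quantum continuous systems. *Communications in Mathematical Physics, 59*.

[10] Guo, H., Spielman, D. A., & Zhang, X. (2026). Subgaussian vector balancing by an Ising model. arXiv:2610.18639.

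[11] Jaakkola, T. S., & Jordan, M. I. (1999). Variational probabilistic inference and the QMR-DT network. *Journal of Artificial Intelligence Research, 10*, 291–322.

[12] Jain, V., Koehler, F., & Risteski, A. (2019). Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: A unified perspective. In *Proceedings of STOC*.

[13] Kearns, M. J., & Saul, L. K. (1998). Large deviation methods for approximate probabilistic inference. In *Proceedings of UAI*. arXiv:1301.7392.

[14] Mikulincer, D., & Sohn, Y. (2025). Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv:2512.22803.

[15] Moshkovitz, D., & Raz, R. (2010). Two-query PCP with subconstant error. *Journal of the ACM, 57*.

[16] Ng, A. Y., & Jordan, M. I. (2000). Approximate inference algorithms for two-layer Bayesian networks. In *Advances in Neural Information Processing Systems 12*, 533–539.

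[17] Rubinstein, A. (2016). Detecting communities is hard and counting them is even harder. arXiv:1611.08326.

[18] Wootters, W. K., & Fields, B. D. (1989). Optimal state-determination by mutually unbiased measurements. *Annals of Physics, 191*.

[19] Zhang, P. (2022). Hardness results for minimizing the covariance of randomly signed sum of vectors. arXiv:2211.14658.
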